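# Sharp Bounds on the Number of High-Precision Products for Evaluating Generic Polynomials of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-precision Paterson–Stockmeyer method lowers the precision of matrix products whose contribution to a polynomial is small. We determine how many products must remain in high precision when any scheme of products and exact linear combinations is allowed, under the standard worst-case rounding model. Fix a polynomial of degree $m$ with algebraically independent coefficients, let the target error $u$ tend to zero, and allow precisions up to any fixed power of $u$. If $N$ terms are too large to be formed directly in precision $u^\theta$, $0<\theta<1$, then more than $\sqrt{N/2}-2$ products need a higher precision, however many other products are used. For scaled Taylor approximants and $\theta\ge1/2$, fewer than $\sqrt{N/2}+7$ suffice. At $\theta=1/2$ this is asymptotically a third of the number used by the mixed-precision Paterson–Stockmeyer method. The saving does not depend on decay. With an arbitrarily small fixed fraction of guard digits, every polynomial of degree $m$ can be evaluated on the unit ball with $\sqrt{m/2}+O(m^{1/3})$ high-precision products and $O(\sqrt m)$ products in precision $u^{1/2}$. For large $m$, the first count is below the classical lower bound $\sqrt m-O(1)$ on the total number of products.

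**Key words.** Paterson–Stockmeyer method, mixed precision, lower bound, iterative refinement, polynomial of matrices

**MSC codes.** 65F60, 65G50, 68Q17

## 1. Introduction

The Paterson–Stockmeyer (PS) method [12] evaluates
$$p_m(X)=\sum_{i=0}^m b_iX^i,\qquad X\in\mathbb C^{n\times n},$$
by forming $X^2,\dots,X^s$ and then running Horner's rule in $X^s$. With $s\approx\sqrt m$ it takes about $2\sqrt m$ matrix products. Paterson and Stockmeyer also showed that $\sqrt{2m}+O(\log m)$ products suffice if the coefficients are preprocessed, and that $\sqrt m-O(1)$ are needed in general. Jarlebring and Lorentzon [8] found the exact dimension of the set of polynomials computable with a given number of products. Recent schemes selected for numerical stability save one [1] or two [7] products over the PS method.

X. Liu [10] obtained a different kind of saving. When the terms $b_iX^i$ decay, the products in the Horner phase can be formed in lower precisions, so that in the best case only the $\lceil\sqrt m\rceil-1$ powers need the working precision $u$. That paper measures the gain in two ways: by the total number of digits used, and by the share of products formed in precision $u^{1/2}$ or lower. We ask how far the second kind of gain can be taken. How many products must have a precision higher than $u^{1/2}$, or more generally higher than $u^\theta$?

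One might expect to answer this by deleting the low-precision products and counting the parameters that remain. M. Liu [9], who studies programs of fixed size in a model close to ours, shows that deletion is valid for bilinear algorithms, where the number of full-precision products is at least the border rank. For polynomials of matrices both the argument and its conclusion fail. A low-precision product may supply a large quantity whose error is measured and removed later.

In this work we show that $h$ high-precision products can account for $2h^2+O(h)$ generic coefficients, and no more. An ordinary scheme with $h$ products has only $h^2+O(h)$ parameters. The additional ones come from letting the factors of a product depend on *later* products, whose values are first estimated in low precision. The resulting quadratic system is solved by iterative refinement with a single accurate residual. Refinement is a classical technique [6], and it has been applied to functions that come with a defining equation, such as the matrix square root [4]. Here the equation is constructed for the given polynomial.

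Section 2 sets up the model, states the lower bound, and analyses the refinement step. In Section 3 we attain the bound to within an additive constant for scaled Taylor approximants with generic coefficients, and compare with [10]. Section 4 treats arbitrary polynomials without decay. Section 5 concludes, and Appendix A proves the lower bound.

We write $\|\cdot\|$ for the matrix $1$-norm and $a\colon b$ for $\{a,\dots,b\}$. A list of complex numbers is *generic* if it is algebraically independent over $\mathbb Q$. Almost every list is generic.

## 2. Rounding error model and evaluation scheme

A *scheme* is a finite sequence of products $P_j=U_jV_j$, where $U_j$ and $V_j$ are linear combinations of $I,X,P_1,\dots,P_{j-1}$. Its output is a linear combination of $I$, $X$, and all the $P_j$. The length and the scalar coefficients may depend on $p_m$ and on the target accuracy $u$, but not on $X$.

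Linear combinations take $O(n^2)$ operations and are treated as exact. The $j$th product has a precision $u_j\in(0,1]$, meaning that the computed matrices satisfy
$$\widehat P_j=\widehat U_j\widehat V_j+E_j,\qquad |E_j|\le u_j|\widehat U_j||\widehat V_j|. \tag{2.1}$$
This is the usual componentwise bound [5, sect. 3.5], on which [10] is also based, with the dimensional factor absorbed into $u_j$. It implies $\|E_j\|\le u_j\|\widehat U_j\|\|\widehat V_j\|$. The *error at radius $\rho$* is the supremum of $\|\widehat p-p_m(X)\|$, where $\widehat p$ is the computed output, over all complex $X$ with $\|X\|\le\rho$ and all complex $E_j$ obeying (2.1).

The model covers the evaluation formulas of [1, 7, 10, 12], and it allows rounding errors to cancel. It excludes matrix factorizations and error-free splitting of the entries [11].

### 2.1. The lower bound

We take $\rho=u^\alpha$ with $\alpha\ge0$. The terms of $p_m$ decay when $\alpha>0$ and do not decay when $\alpha=0$. Forming $b_iX^i$ in precision $u^\theta$ gives an error of order $u^{\theta+i\alpha}$, so the number of terms that are too large for this precision is
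$$N=\#\{i\in 0\colon m\ :\ i\alpha<1-\theta\}. \tag{2.2}$$
The following theorem is proved in Appendix A.

**Theorem 2.1.** *Fix generic $b_0,\dots,b_m$ and numbers $\alpha\ge0$, $0<\theta<1$, and $\sigma\ge1$. Suppose that for each small $u$ we are given a scheme with all $u_j\ge u^\sigma$ whose error at radius $u^\alpha$ is $O(u)$. Then, for all sufficiently small $u$, the number $h$ of products with $u_j<u^\theta$ satisfies*
$$(2h+1)(h+3)\ge N,\qquad\text{and hence}\qquad h>\sqrt{N/2}-\tfrac74 .$$

The number of other products may grow arbitrarily fast as $u\to0$. The proof uses only matrices of order $4$.

### 2.2. Refinement of a quadratic system

For a tuple $Z=(Z_1,\dots,Z_h)$ of matrices put $\|Z\|=\max_j\|Z_j\|$. For $A\in\mathbb C^{h\times h}$ put $(AZ)_j=\sum_iA_{ji}Z_i$, and let $\circ$ denote the termwise matrix product of tuples. Consider
$$Z=\Phi(Z):=(S+AZ)\circ(T+BZ), \tag{2.3}$$
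where
$$\|S\|,\|T\|\le2,\qquad \|A\|_\infty,\|B\|_\infty\le\varepsilon\le1/100. \tag{2.4}$$
On the ball $\|Z\|\le10$ both factors in (2.3) have norm at most $2.1$. Hence $\|\Phi(Z)\|\le4.41$ there, and $\Phi$ has Lipschitz constant at most $5\varepsilon$. It therefore has a unique fixed point $Z^*$ in this ball.

**Algorithm 2.1.** Given (2.3), precisions $w\le v$, and an integer $\ell\ge1$, this algorithm approximates $Z^*$ with $h$ products in precision $w$ and $3h\ell$ products in precision $v$.

1. $Z\gets0$.
2. Repeat $\ell$ times: $Z\gets\Phi(Z)$ in precision $v$.
3. $U\gets S+AZ$, $V\gets T+BZ$.
4. $R\gets U\circ V-Z$ in precision $w$.
5. $C\gets R$.
6. Repeat $\ell$ times: $C\gets R+(AC)\circ V+(U+AC)\circ(BC)$ in precision $v$.
7. Return $Z+C$.

**Lemma 2.2.** *If (2.4) holds, $w\le v\le1/100$, and $(5\varepsilon)^\ell\le v$, then the output of Algorithm 2.1 is within $5w+140\varepsilon v^2$ of $Z^*$.*

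*Proof.* The iterates in line 2 have norm below $5$, and each pass has rounding error at most $4.41v$. After line 2, therefore,
$$\|Z-Z^*\|\le5(5\varepsilon)^\ell+4.41v/0.95\le10v.$$
Line 4 gives $R=\Phi(Z)-Z+\Delta$ with $\|\Delta\|\le4.41w$. In exact arithmetic the right-hand side in line 6 equals $\Phi(Z+C)-Z+\Delta$. No commutativity is needed for this identity. Line 5 is the same update applied to $C=0$.

Let $d=\|Z+C-Z^*\|$. If $d\le10v$, then $\|C\|\le20v$, so the rounding error of one update is at most $2v\cdot20\varepsilon v\cdot2.1=84\varepsilon v^2$. The next value of $d$ is thus at most
$$5\varepsilon d+4.41w+84\varepsilon v^2\le10v.$$
After the $\ell+1$ updates we obtain
$$d\le10v(5\varepsilon)^{\ell+1}+(4.41w+84\varepsilon v^2)/0.95\le5w+140\varepsilon v^2.\qquad\square$$

## 3. Taylor approximants at a scaled matrix

A Taylor approximant of degree $m$ has truncation error $O(u)$ once its argument has been scaled to norm at most $u^{1/(m+1)}$. The case $\alpha=1/(m+1)$ is therefore of particular interest. In this section $p_m$ is fixed and $u\to0$, so implied constants may depend on $p_m$.

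### 3.1. Matching Taylor coefficients

Consider the scalar system
$$y_j=\bigl(a_jx+(Ay)_j\bigr)\bigl(a_j'x+(By)_j\bigr),\quad j=1\colon h,\qquad F=c_0+c_1x+\sum_{j=1}^hc_{j+1}y_j. \tag{3.1}$$
By the implicit function theorem it has a unique analytic solution near $x=0$ with $y(0)=0$, and $y_j=a_ja_j'x^2+O(x^3)$.

For example, if
$$y=\Bigl(x+\tfrac{1+\sqrt2}6\,y\Bigr)\Bigl(x+\tfrac{1-\sqrt2}6\,y\Bigr), \tag{3.2}$$
then $y=x^2+x^3/3+x^4/12+O(x^5)$, so $1+x+y/2=\mathrm e^x+O(x^5)$. One equation matches five coefficients of the exponential, whereas one ordinary product matches three.

**Lemma 3.1.** *Let $h\ge7$ and $N\le2(h-5)(h-6)$. For generic $b_0,\dots,b_{N-1}$, the parameters in (3.1) can be chosen in $\mathbb C$ so that $F=\sum_{i<N}b_ix^i+O(x^N)$.*

*Proof.* The map from the parameters to the first $N$ Taylor coefficients of $F$ is polynomial with integer coefficients. Its image is thus a constructible set defined over $\mathbb Q$. If the image has an interior point, it contains the complement of a hypersurface defined over $\mathbb Q$, and hence every generic point. We exhibit an interior point.

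First consider any system $z_j=f_j(x,z)g_j(x,z)$ of $h$ equations in $h$ unknowns, with $f_j$ and $g_j$ affine. Let $(x_0,z^0)$ be a solution at which the Jacobian $J$ with respect to $z$ is nonsingular. Put
$$y_j=\bigl(f_j-f_j(x_0,z^0)\bigr)\bigl(g_j-g_j(x_0,z^0)\bigr).$$
The system reads $J(z-z^0)+(x-x_0)d=y$ for a constant vector $d$. So $z-z^0$ is linear in $x-x_0$ and $y$, and $y$ satisfies a system (3.1) in the variable $x-x_0$. Consequently, the first $N$ Taylor coefficients at $x_0$ of any affine function of $z$ form a point of the image.

Now put $r=h+2$ and $z_1=z_2=x$, and take
$$z_j=z_{j-1}z_{j-2},\quad j=3\colon r,\qquad F=z_{r-1}+z_r.$$
Then $z_j=x^{\phi_j}$, where $\phi_j$ is the $j$th Fibonacci number. The Jacobian is unit triangular, so the previous paragraph applies at $x_0=1$ to all nearby systems.

Let $i,t\in2\colon r-4$. The factor $z_t$ occurs in equations $j=t+1$ and $j=t+2$. Replace it by $z_t+\delta z_i$ in one of them. To first order, the relative change of $z_j$ is $\delta z_i/z_t$, and the later relative changes obey the Fibonacci recurrence. Hence
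$$\frac{\partial F}{\partial\delta}\Big|_{\delta=0}=\frac{z_i}{z_t}\bigl(\phi_{r-j}z_{r-1}+\phi_{r-j+1}z_r\bigr).$$
The coefficient vectors for the two choices of $j$ have determinant $\pm1$. The span of these derivatives therefore contains all the monomials
$$x^{\phi_\nu+\phi_i-\phi_t},\qquad \nu\in\{r-1,r\},\quad i,t\in2\colon r-4.$$

If $i\ge t+3$, then $\phi_{i-1}<\phi_i-\phi_t<\phi_i$, so the difference determines $i$ and $t$. Thus the $(h-5)(h-6)$ ordered pairs with $|i-t|\ge3$ give distinct differences. The two values of $\nu$ give disjoint sets of exponents, since
$$|\phi_i-\phi_t|<\phi_{r-4}\le(\phi_r-\phi_{r-1})/2.$$

We have found at least $N$ distinct monomials. Their first $N$ Taylor coefficients at $x=1$ span $\mathbb C^N$, by the Vandermonde determinant. The map from nearby systems to Taylor coefficients is therefore a submersion, and its image has an interior point. $\square$

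A related Jacobian count for ordinary schemes is used in [8]. In our proof, the perturbations with $i\ge j$ are the ones that an ordinary scheme cannot make.

### 3.2. The two-precision algorithm

**Theorem 3.2.** *Fix generic $b_0,\dots,b_m$ and numbers $1/2\le\theta<1$ and $\alpha\ge(1-\theta)/(m+1)$, so that $N=\lceil(1-\theta)/\alpha\rceil$ in (2.2). For each small $u$ there is a scheme with error $O(u)$ at radius $u^\alpha$ that has*
$$\bigl\lceil\sqrt{N/2}\,\bigr\rceil+6$$
*products in precision $u$. All other products are in precision $u^\theta$, and their number is independent of $u$.*

*Proof.* With $h=\lceil\sqrt{N/2}\rceil+6$, Lemma 3.1 gives a system (3.1) such that $p_m-F=O(x^N)$. Choose $K\ge1$ with $|a_j|,|a_j'|\le K$ for all $j$, and put $\kappa=Ku^\alpha$. For $\|X\|\le u^\alpha$ the tuple $Z=\kappa^{-2}y(X)$ has norm at most $1+o(1)$ and satisfies
$$Z_j=\bigl(a_jX/\kappa+\kappa(AZ)_j\bigr)\bigl(a_j'X/\kappa+\kappa(BZ)_j\bigr).$$
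This is (2.3), and (2.4) holds with $\varepsilon=O(u^\alpha)$. Run Algorithm 2.1 with $w=u$, $v=u^\theta$, and a fixed $\ell>\theta/\alpha$. Since $v^2\le u$, Lemma 2.2 yields $F(X)$ with error $O(u)$.

It remains to add $(p_m-F)(X)$. The terms of this convergent series of degree above $1/\alpha$ contribute $O(u)$ and can be dropped. Form the others by repeated multiplication in precision $u^\theta$. They have degree at least $N$, so the error is $O(u^{\theta+N\alpha})=O(u)$. $\square$

Under the assumptions of Theorems 2.1 and 3.2, the least possible number $h$ of products in a precision higher than $u^\theta$ therefore satisfies
$$\sqrt{N/2}-2<h<\sqrt{N/2}+7. \tag{3.3}$$

### 3.3. Comparison with the mixed-precision PS method

When $\|X^s\|$ is of order $u^{s\alpha}$, the rule in [10] gives the $i$th Horner product a precision of order $u^{1-is\alpha}$. Counting the powers as well, there are $s+N/s+O(1)$ products in a precision higher than $u^\theta$. For $\alpha=1/(m+1)$ and $\theta=1/2$ we have $N=\lceil(m+1)/2\rceil$, and the counts for generic coefficients are as follows, up to $O(1)$.

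| Method | Products in precision higher than $u^{1/2}$ |
|---|---|
| Fixed-precision PS | $2\sqrt m$ |
| Mixed-precision PS [10], $s=\lceil\sqrt m\rceil$ | $\frac32\sqrt m$ |
| The same, with $s$ chosen to minimize this count | $\sqrt{2m}$ |
| Optimum, by (3.3) | $\frac12\sqrt m$ |

Genericity enters Theorem 3.2 only through the existence of the system (3.1). Thus (3.2) evaluates the degree $9$ Taylor approximant of the exponential at radius $u^{1/10}$ with one product in precision $u$ and the rest in precision $u^{1/2}$.

Theorem 2.1 also limits the total number of digits. Let $h(\theta)$ be the number of products with $u_j<u^\theta$. Then $\sum_j\log u_j/\log u\ge\int_0^1h(\theta)\,d\theta$. For $\alpha=1/(m+1)$ we have $N\ge(1-\theta)m$, so under the assumptions of that theorem Fatou's lemma gives
$$\liminf_{u\to0}\sum_j\frac{\log u_j}{\log u}\ge\frac{\sqrt2}3\sqrt m-2. \tag{3.4}$$
Relative to fixed-precision PS, the digit cost thus cannot fall below $\sqrt2/6\approx0.236$ as $m\to\infty$. We do not claim that (3.4) is sharp. Our schemes spend additional low-precision products and are not designed for this measure.

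## 4. A mixed-precision algorithm for polynomials without decay

We now take $\alpha=0$. A scheme with $h$ products in total has $h^2+4h+2$ parameters. If this number is at most $m$, the first $m+1$ coefficients of its output satisfy a fixed nonzero polynomial equation over $\mathbb Q$, and so does any limit of outputs. Approximating a generic $p_m$ arbitrarily well therefore takes more than $\sqrt m-2$ products. This is the argument of [12].

The next theorem shows that, for large $m$, considerably fewer of the products need to be accurate. It holds for all coefficients, and its bounds are uniform in $m$ and $u$.

**Theorem 4.1.** *For each integer $q\ge1$ there is a constant $C_q$ with the following property. If $m\ge1$, $\sum_i|b_i|\le1$, and $0<u\le1/(C_qm)$, then there is a scheme with error at most $C_qm^{3/2}u$ at radius $1$ that consists of*

- *at most $\sqrt{m/2}+C_qm^{1/3}$ products in precision $u^{1+1/q}$, and*
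- *at most $C_q\sqrt m$ products in precision $u^{1/2}$.*

*Its coefficients are real if the $b_i$ are real.*

By Theorem 2.1 the leading term $\sqrt{m/2}$ is optimal. It remains optimal if any number of products in precision $u^\theta$ are allowed, for any fixed $\theta\in[1/2,1)$.

The proof stores the $b_i$ in a small perturbation and divides by its size at the end, as is done in approximate bilinear algorithms [2]. This division is the reason for the guard digits.

*Proof.* Implied constants depend only on $q$. Let $k\ge2$ be the least integer with $2(k-1)k^5\ge m$, and put
$$s=k^3,\qquad L=2(k-1)s,\qquad M=L+s.$$
Then $k\le(m/2)^{1/6}+2$. Hence $s\le\sqrt{m/2}+O(m^{1/3})$ and $m\le Lk^2=O(m)$.

*Step 1: the exponents.* Write each $a\in0\colon s-1$ as $a=j+ki+k^2l$ with $i,j,l\in0\colon k-1$, and define
$$g(a)=i+kl,\qquad d_a=js+ki,\qquad e_a=L-j(s-1)+k^2l.$$
Then $0\le d_a,e_a<M$ and $d_a+e_a=L+a$. Each of $d_a$ and $e_a$ takes at most $k^2$ values.

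Fix $i$ and $l$, and let $j\in0\colon k-1$ and $a'\in0\colon s-1$ vary. The sums $d_a+a'$ cover the integers in $[ki,\,ki+ks)$. The sums $e_a+a'$ cover those in
$$[(k-1)s+k^2l+k-1,\ L+k^2l+s).$$
The second interval starts below $ks$, so together the two cover $[s,L+s)$. It follows that every integer in
$$\mathcal J=[M,\,M+Lk^2)$$
has one of the forms
$$Lg(a)+e_a+(L+a')\qquad\text{or}\qquad Lg(a)+d_a+(L+a').$$
Choose one representation for each $t\in\mathcal J$. Given $c=(c_t)_{t\in\mathcal J}$, put $c_t$ in the entry $A_{aa'}$ in the first case and in $B_{aa'}$ in the second. All other entries of the $s\times s$ matrices $A$ and $B$ are zero. The absolute values of the entries of $A$ and $B$ then sum to $\|c\|_1$.

*Step 2: the system.* We work in the Banach algebra of power series in $x$ with the $\ell^1$ coefficient norm. For $\|c\|_1\le3$ and complex $|\varepsilon|\le1/300$, the contraction argument of Section 2.2 solves
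$$z_a=\bigl(x^{d_a}+\varepsilon(Az)_a\bigr)\bigl(x^{e_a}+\varepsilon(Bz)_a\bigr),\qquad a=0\colon s-1. \tag{4.1}$$
The solution is holomorphic in $(c,\varepsilon)$, being a uniform limit of polynomial iterates. It satisfies $\|z_a\|_1\le5$ and $\|z_a-x^{L+a}\|_1=O(|\varepsilon|)$. Define
$$F=\frac1\varepsilon\sum_ax^{Lg(a)}\bigl(z_a-x^{L+a}\bigr). \tag{4.2}$$
By (4.1) and Step 1,
$$F=\sum_ax^{Lg(a)}\bigl(x^{e_a}(Az)_a+x^{d_a}(Bz)_a+\varepsilon(Az)_a(Bz)_a\bigr)=\sum_{t\in\mathcal J}c_tx^t+G(c,\varepsilon),$$
where $\|G\|_1=O(|\varepsilon|)$. By Cauchy's estimate, $G$ has Lipschitz constant $O(|\varepsilon|)$ in $c$ on $\|c\|_1\le2$.

Take $\varepsilon=u^{1/q}$, which is as small as we need if $C_q$ is large. The map sending $c$ to the coefficients of $p_m-G(c,\varepsilon)$ with indices in $\mathcal J$ is then a contraction of the ball $\|c\|_1\le2$. Let $c$ be its fixed point, which is real if $p_m$ is real. With this choice, $F$ and $p_m$ have the same coefficients in $\mathcal J$.

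*Step 3: the remaining coefficients.* Keep $c$ fixed and expand in $\varepsilon$. Induction in (4.1) shows that the coefficient of $\varepsilon^r$ in $z_a$ is a polynomial of degree below $(r+1)M$. The coefficient of $\varepsilon^r$ in $F$ therefore has degree below $Lk^2+(r+2)M$. By Cauchy's estimate, the terms with $r\ge q$ have total norm $O(\varepsilon^q)=O(u)$. Hence
$$p_m=F+r_1+x^{M+Lk^2}r_2+O(u) \tag{4.3}$$
in the $\ell^1$ norm, where $r_1$ and $r_2$ are polynomials of norm $O(1)$ with $\deg r_1<M$ and $\deg r_2<qM$.

*Step 4: the scheme.* Put $w=\varepsilon u$ and $v=u^{1/2}$. All products outside Algorithm 2.1 are formed in precision $w$. We use the elementary fact that a product of $d$ copies of $X$, in any association, is computed with error at most $(1+w)^d-1$. This is $O(dw)$ for $d=O(m)$.

Form the $4k$ powers with exponents $js$, $ki$, $L-j(s-1)$, and $k^2l$ by binary powering. One more product gives each distinct $X^{d_a}$ or $X^{e_a}$. This takes $O(k^2)$ products and leaves errors $O(Mw)$, which move the fixed point of the matrix version of (4.1) by $O(Mw)$.

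Apply Algorithm 2.1 with $\ell=q$. Lemma 2.2 applies with $2\varepsilon$ in place of $\varepsilon$, because $(10\varepsilon)^q\le\varepsilon^{q/2}=v$. We obtain every $z_a(X)$ with error $O(Mw+\varepsilon v^2)=O(Mw)$, using $s$ products in precision $w$ and $3qs$ in precision $v$.

Evaluate $\sum_aX^{Lg(a)}z_a(X)$ by Horner's rule in $X^L$. Evaluate the sum subtracted in (4.2) as
$$X^L\Bigl(\sum_{j<k}X^j\Bigr)\Bigl(\sum_{g<k^2}(X^{L+k})^g\Bigr).$$
Each computation takes $O(k^2)$ products and has error $O(sLk^2w)=O(m^{3/2}w)$. After division by $\varepsilon$, we have $F(X)$ with error $O(m^{3/2}u)$.

Finally, evaluate the two correction terms in (4.3) by the PS method and binary powering. This takes $O(\sqrt{qM}+\log m)=O(k^2)$ products and adds an error $O(mw)$. The total number of products in precision $w$ is $s+O(k^2)\le\sqrt{m/2}+O(m^{1/3})$. $\square$

## 5. Conclusions

For generic scaled Taylor approximants in the model (2.1), we have determined to within an additive constant how many products need a precision higher than $u^\theta$ as $u\to0$, for every $\theta\in[1/2,1)$. The answer is $\sqrt{N/2}+O(1)$, whereas the mixed-precision PS method uses at least $2\sqrt N-O(1)$ for any block size. For generic polynomials without decay the answer is $\sqrt{m/2}+O(m^{1/3})$ if guard digits are allowed.

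The lower bound gives no explicit threshold for $u$, and it does not apply to special coefficients such as $1/i!$. We also make no claim about running times. Two questions remain open. One is the sharp constant in (3.4). The other is the optimal count for $\theta<1/2$, where a single residual no longer restores full accuracy in Algorithm 2.1 in general.

## Appendix A. Proof of Theorem 2.1

Call a product *high* if $u_j<u^\theta$ and *low* otherwise. Suppose the theorem fails. Then there is a fixed $h$ with
$$(2h+1)(h+3)<N \tag{A.1}$$
such that the scheme has $h$ high products along a sequence $u\to0$. Let $\eta=O(u)$ be its error.

### A.1. An identity involving only the high products

In exact arithmetic $U_j=f_j(X)$ and $V_j=g_j(X)$, and the output is $F(X)$, for some polynomials $f_j$, $g_j$, and $F$. For a vector $e$, let $U_j(e)$ be the linear combination defining $U_j$, with $I$ and $X$ replaced by $0$ and $P_i$ replaced by $e_i$. Define $V_j(e)$ in the same way, and consider the recurrence
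$$e_j=f_j(x)V_j(e)+U_j(e)g_j(z)+t_j. \tag{A.2}$$
The output combination, applied to $e$, equals $\sum_j\lambda_j(x,z)t_j$ for certain polynomials $\lambda_j$.

By the Leibniz rule, the second divided differences $e_j=(f_jg_j)[x,y,z]$ satisfy (A.2) with $t_j=f_j[x,y]\,g_j[y,z]$. Hence $F[x,y,z]=\sum_j\lambda_j(x,z)f_j[x,y]g_j[y,z]$. Multiplying by $(y-x)(y-z)$ gives
$$F(y)-F(x)-F[x,z](y-x)=\sum_j\lambda_j(x,z)\,\omega_j^{x,z}(y), \tag{A.3}$$
where
$$\omega_j^{x,z}(y)=\bigl(f_j(y)-f_j(x)\bigr)\bigl(g_j(y)-g_j(z)\bigr).$$

Let $x,z,y,y'$ lie in the closed disc $\mathcal D$ of radius $u^\alpha/4$ about $0$. Let $X$ be the circulant matrix of order $4$ with these eigenvalues, so that $\|X\|\le u^\alpha$. Let $q_1,q_2$ be its unit Fourier eigenvectors for $x$ and $z$. Taking all $E_j=0$ shows that $|F-p_m|\le\eta$ on $\mathcal D$.

Next take
$$(E_j)_{ab}=\delta u_j\sum_c\chi_{jacb}(\widehat U_j)_{ac}(\widehat V_j)_{cb},\qquad|\delta|\le1,$$
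with fixed numbers $\chi_{jacb}$ of modulus $1$. These errors obey (2.1). Since $q_1^*p_m(X)q_2=0$, the quantity $q_1^*\widehat p\,q_2$ is a polynomial in $\delta$ bounded by $\eta$ on the unit disc. Its derivative at $0$ is therefore bounded by $\eta$.

The derivatives of the $q_1^*\widehat P_jq_2$ at $0$ satisfy (A.2) with $t_j=q_1^*E_j'(0)q_2$. Choose the $\chi_{jacb}$ so that every summand of the expanded sum $\sum_j\lambda_jt_j$ is nonnegative. The entries of $q_1$ and $q_2$ have modulus $1/2$, and every absolute row or column sum of a circulant equals its norm. We obtain
$$\sum_ju_j|\lambda_j(x,z)|\,\|f_j(X)\|\,\|g_j(X)\|\le\eta. \tag{A.4}$$

The norm bounds each eigenvalue, so the low products contribute at most $4\eta u^{-\theta}$ to (A.3). Renumbering the high products as $1\colon h$, we have on $\mathcal D^3$
$$p_m(y)-F(x)-F[x,z](y-x)-\sum_{j=1}^h\lambda_j(x,z)\,\omega_j^{x,z}(y)=O(u^{1-\theta}). \tag{A.5}$$
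In any term with $f_jg_j=0$, replace $f_j$, $g_j$, and $\lambda_j$ by $0$. Rescale the other terms so that $f_j$ and $g_j$ have maximum modulus $1$ on $\mathcal D$. Choosing $y$ and $y'$ in (A.4) where these maxima are attained gives $\lambda_j=O(u^{-\sigma})$ on $\mathcal D^2$.

### A.2. Passage to Puiseux series

Choose rationals $\beta>\alpha$ and $\tau$ with $(N-1)\beta<\tau\le1-\theta$. Replace $x,y,z$ in (A.5) by $u^\beta x,u^\beta y,u^\beta z$. If a polynomial was bounded by $B$ on the original polydisc, its new coefficients of total degree $d$ are at most $B(4u^{\beta-\alpha})^d$. Truncating $F$, $f_j$, $g_j$, and $\lambda_j$ above a fixed degree $d_0$ therefore changes the coefficients in (A.5) by $O(u^{(\beta-\alpha)d_0-\sigma})$. This is $O(u)$ when $d_0$ is large enough.

Divide by $u^\tau$ and put
$$P(y)=\sum_{i=0}^mb_iu^{i\beta-\tau}y^i.$$
For arbitrarily small $u$ we now have polynomials $f_j,g_j,\lambda_j,\mu_0,\mu_1$ of bounded degree such that all coefficients of
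$$\mathcal E=P(y)-\mu_0(x,z)-\mu_1(x,z)y-\sum_{j=1}^h\lambda_j(x,z)\,\omega_j^{x,z}(y) \tag{A.6}$$
are bounded by a fixed constant.

This condition is semialgebraic in $u$ and in the real and imaginary parts of the coefficients. We use three standard facts [3]: projections of semialgebraic sets are semialgebraic; semialgebraic families of nonempty sets have semialgebraic selections; and a semialgebraic function of one variable has a Puiseux expansion at $0^+$. By the first, the condition is solvable for all small $u$. By the other two, we may take the coefficients in the field $\mathbb K$ of complex Puiseux series in $u$, with no negative power of $u$ occurring in $\mathcal E$.

From now on $|a|=\mathrm e^{-\operatorname{ord}a}$ for $a\in\mathbb K$. For a polynomial over $\mathbb K$ in any number of indeterminates, let $|\cdot|$ be the largest absolute value of a coefficient. By Gauss's lemma this is multiplicative, so it extends to rational functions. It satisfies $|a+b|\le\max(|a|,|b|)$. In this notation $|\mathcal E|\le1$.

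We may assume that
$$1,\ y,\ P,\ f_j,\ g_j,\ f_jg_j\qquad(j=1\colon h) \tag{A.7}$$
are linearly independent. Indeed, $\deg P\ge2$ by (A.1), and we can add monomials to the $f_j$ and $g_j$ so that all the degrees in (A.7) differ. If their coefficients are high enough powers of $u$, the bound $|\mathcal E|\le1$ persists.

### A.3. An interpolation lemma

**Lemma A.1.** *Let $\mathbb F$ be a field of rational functions over $\mathbb K$, let $t,t_1,\dots,t_d$ be further indeterminates, and let $\mathcal S\subset\mathbb F(t)$ be an $\mathbb F$-subspace of dimension at most $d$.*

*(a) The space $\mathcal S$ has a basis $(e_i)$ with $|\sum c_ie_i|=\max|c_i|$ for all rational functions $c_i$ over $\mathbb F$ that do not involve $t$.*

*(b) There are $L_r\in\mathbb F(t,t_1,\dots,t_d)$ with $|L_r|\le1$ such that $\psi(t)=\sum_r\psi(t_r)L_r$ for all $\psi\in\mathcal S$.*

*Proof.* We may assume $\dim\mathcal S=d$. After multiplying by a common denominator of absolute value $1$, we may also assume $\mathcal S\subset\mathbb F[t]$. In the coefficient matrix of a basis, choose a $d\times d$ submatrix whose determinant has the largest absolute value, and change basis so that it becomes the identity. By Cramer's rule all entries now have absolute value at most $1$, which proves (a).

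The nonzero coefficients of $\det(e_i(t_r))$ are, up to sign, $d\times d$ minors of this matrix. Hence this determinant has absolute value $1$, and Cramer's rule gives (b). $\square$

### A.4. Counting the coefficients

Put $H=h+3$ and introduce indeterminates $x_1,\dots,x_H$, which we call *nodes*. Let $\mathbb M=\mathbb K(x_1,\dots,x_H)$ and $\mathbb L=\mathbb M(x,z)$.

By genericity there are derivations $\partial_0,\dots,\partial_{N-1}$ of $\mathbb C$ with $\partial_ib_l=\delta_{il}$. Let them act coefficientwise on Puiseux series and annihilate all the indeterminates. Then $|\partial_ia|\le|a|$ for polynomials, and by the quotient rule for rational functions.

By (A.1), there is a combination $\partial=\sum_{i<N}c_i\partial_i$, with $c_i\in\mathbb M$ and $\max|c_i|=1$, that annihilates the $(2h+1)H$ elements
$$P(x_r),\quad f_j(x_r),\quad g_j(x_r),\qquad j=1\colon h,\quad r=1\colon H. \tag{A.8}$$
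It also satisfies $|\partial a|\le|a|$. Since $i\beta<\tau$ for $i<N$,
$$|\partial P|=\Bigl|\sum_{i<N}c_iu^{i\beta-\tau}y^i\Bigr|>1. \tag{A.9}$$
We shall contradict this.

Let $D$ be the $\mathbb L$-linear map on the span of the polynomials (A.7) that agrees with $\partial$ on each of them. For distinct $\xi,\zeta\in\{x,z,x_1,\dots,x_H\}$ put
$$W(\xi,\zeta)=\operatorname{span}_{\mathbb L}\{1,y,P,\omega_1^{\xi,\zeta},\dots,\omega_h^{\xi,\zeta}\}.$$
This space has dimension $H$. Call it *good* if $|D\psi|\le|\psi|$ for all its elements $\psi$.

*Step 1: $W(x_s,x_t)$ is good for $s\ne t$.* We first show that
$$|\psi|=\max_r|\psi(x_r)|,\qquad\psi\in W(x_s,x_t). \tag{A.10}$$
The inequality $\ge$ holds for every polynomial. For the converse, subtract from $\psi$ its linear interpolant at $x_s$ and $x_t$. Since $|x_s-x_t|=1$, the interpolant has absolute value at most $\max_r|\psi(x_r)|$. The remainder lies in the subspace of elements vanishing at $x_s$ and $x_t$. That subspace has dimension $H-2$ and a basis over $\mathbb K(x_s,x_t)$. Lemma A.1(b), applied with the other $H-2$ nodes and extended by $\mathbb L$-linearity, gives the same bound for the remainder. This proves (A.10).

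Hence $W(x_s,x_t)$ has a Lagrange basis $\ell_1,\dots,\ell_H$ for the nodes, and $|\ell_r|=1$. Because $\partial$ annihilates (A.8), the maps $D$ and $\partial$ agree on $1,y,P,\omega_j^{x_s,x_t}$. For the same reason, $\partial$ annihilates the matrix of values of these polynomials at the nodes, and therefore its inverse. It follows that $D\ell_r=\partial\ell_r$, so $|D\ell_r|\le1$. Writing $\psi=\sum_r\psi(x_r)\ell_r$ gives $|D\psi|\le|\psi|$.

*Step 2: if $\xi,\zeta,\xi_0,\dots,\xi_h$ are distinct and every $W(\xi_i,\zeta)$ is good, then $W(\xi,\zeta)$ is good.* Choose a basis of $W(\xi,\zeta)$ over $\mathbb K(\xi,\zeta)$ as in Lemma A.1(a). It suffices to show that $|De|\le1$ for each member $e$. Since
$$\omega_j^{\xi,\zeta}=\omega_j^{\xi_0,\zeta}-\bigl(f_j(\xi)-f_j(\xi_0)\bigr)\bigl(g_j-g_j(\zeta)\bigr),$$
we have
$$e\equiv\sum_{j=1}^hr_j(\xi)\,g_j\pmod{W(\xi_0,\zeta)},$$
where the $r_j$ are rational functions over $\mathbb K(\xi_0,\zeta)$.

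For $i=1\colon h$, let $e^{(i)}$ be obtained from $e$ by renaming $\xi$ as $\xi_i$. Then $e^{(i)}\in W(\xi_i,\zeta)$ and $|e^{(i)}|=1$, and the same congruence holds for $e^{(i)}$ with $r_j(\xi_i)$. Lemma A.1(b), applied to the span of the $r_j$, gives $L_i$ with $|L_i|\le1$ and $r_j(\xi)=\sum_{i=1}^hL_ir_j(\xi_i)$ for all $j$. Therefore
$$e^{(0)}:=e-\sum_{i=1}^hL_ie^{(i)}\in W(\xi_0,\zeta),\qquad|e^{(0)}|\le1.$$
Each $e^{(i)}$, $i=0\colon h$, lies in a good space, so $|De|\le1$. By symmetry, the same statement holds with the two arguments of $W$ exchanged.

*Step 3: conclusion.* For each $t$ there are at least $h+1$ nodes other than $x_t$, so Steps 1 and 2 show that $W(x,x_t)$ is good. Applying Step 2 in the second argument shows that $W(x,z)$ is good. This space contains $\mathcal E$, so $|D\mathcal E|\le1$. From (A.6),
$$D\mathcal E=\partial P(y)-\sum_{j=1}^h\lambda_j(x,z)\Bigl[\partial f_j(y)\bigl(g_j(y)-g_j(z)\bigr)+\bigl(f_j(y)-f_j(x)\bigr)\partial g_j(y)\Bigr].$$
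This is a polynomial in $x,y,z$ over $\mathbb M$, so substituting $x=z=y$ cannot increase its absolute value. The substitution makes every bracket vanish and leaves $|\partial P|\le1$, contradicting (A.9).

Thus $(2h+1)(h+3)\ge N$. The second inequality of the theorem follows from $(2h+1)(h+3)<2(h+7/4)^2$. $\square$
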